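# Neural Collapse in Multi-Task Learning with Dependent Labels: A Sharp Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collapse (NC) describes the last-layer geometry of a trained classifier. For $T$ tasks that share one feature vector and have $K$ classes each, Wang et al. (2026) proved that the optimal classifiers are mutually orthogonal Simplex Equiangular Tight Frames (ETFs), and that each feature is a scaled sum of classifier vectors. Their theorem requires all $K^T$ label combinations to be equally frequent. We extend it to correlated and imbalanced labels. Our hypothesis is $\sigma<2$, where $\sigma$ measures class imbalance and the largest total pairwise dependence of one task on the others. Under this hypothesis we bound the distance of every global minimizer from NC, with explicit constants that do not depend on the number of tasks and stay bounded as the regularization vanishes. The leading term is optimal up to an absolute factor. We also show that the threshold $2$ is sharp for every $K$: just above it, a bounded perturbation of the label covariance can move the classifier Gram matrix by a constant fraction of its norm.

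## 1 Introduction

Late in training, the last-layer features of a deep classifier concentrate at their class means, and these means align with the classifier to form a Simplex ETF (Papyan et al., 2020). This phenomenon is called *Neural Collapse*. It is usually analyzed in the Unconstrained Feature Model (UFM), where the features are free variables (Fang et al., 2021; Zhu et al., 2021; Mixon et al., 2022).

Wang et al. (2026) studied Single-Source Multi-Task Classification (SSMTC), in which each sample has one label per task and all heads read the same feature. They identified five properties, called SSMTC-NC:

**(NC1)** Samples with the same label tuple have the same feature.

**(NC2)** The weight vectors of each head form a Simplex ETF.

**(NC3)** Different heads span orthogonal subspaces.

**(NC4)** Each centered feature is proportional to the sum of the weight vectors of its labels.

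**(NC5)** The heads predict the label of the nearest class center.

Their main result, Theorem 3.1, proves these properties when the labels are exactly uniform on $[K]^T$. This requires at least $K^T$ samples, and the hypothesis fails as soon as one label is changed. We determine how much dependence the geometry tolerates.

**Related Work on Dependent Labels.** For correlated tasks, Theorem 5.1 of Wang et al. (2026) solves the case of two balanced binary tasks. Thrampoulidis et al. (2022) and Hong & Ling (2024) treat one imbalanced task. Li et al. (2024), Zhao et al. (2024) and Ma et al. (2026) allow several labels per sample under a single softmax. To our knowledge, no earlier result gives a stability bound for multi-task NC that is uniform in the number of tasks. Appendix C gives a closer comparison.

**Contributions.**

- **Stability of SSMTC-NC.** If $\sigma<2$, every global minimizer satisfies NC1 exactly and NC2–NC5 up to explicit errors (Theorem 3.1). The main theorem of Wang et al. (2026) is contained in the case of zero error.
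- **Sharpness of the Threshold.** For every $K$, no such bound holds with a constant larger than $2$. For binary tasks we solve an example with $\sigma=2-2/T$ whose optimal classifier has half the rank that NC predicts (Theorem 3.2).
- **Effect of Task Correlation.** Near balance, we compute the angles between heads to first order, for all $K$ and $T$ (Theorem 4.1).

## 2 Problem Formulation

### 2.1 Training Objective under UFM

There are $N$ samples with labels $y_i=(y_i^1,\dots,y_i^T)\in[K]^T$, where $K,T\ge2$. We write $\mathbb E$ for the average over samples and $\ell(x,k)=\log\sum_l e^{x_l}-x_k$ for the cross-entropy.

**Definition 1** (SSMTC loss under UFM). *Let $W^t\in\mathbb R^{K\times d}$ have rows $w_k^t$, let $b^t\in\mathbb R^K$ and $h_i\in\mathbb R^d$, and stack the heads into $W$ and $b$. For positive $\lambda_H,\lambda_W,\lambda_b$, the problem is*

$$\min\ \sum_{i=1}^N\sum_{t=1}^T\ell(W^th_i+b^t,y_i^t)+\lambda_H\sum_{i=1}^N\|h_i\|^2+\lambda_W\|W\|_F^2+\lambda_b\|b\|^2. \tag{1}$$

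As in Wang et al. (2026), we assume throughout that

$$d\ge D:=T(K-1),\qquad \lambda_H\lambda_W<\frac{N}{4K}. \tag{2}$$

Put

$$q=2\sqrt{\frac{\lambda_H\lambda_W}{NK}}<\frac1K,\qquad R=\log\Big(\frac1q-K+1\Big)>0,\qquad \kappa=\frac KR,\qquad \nu=\frac{2\lambda_bR}{KNq}.$$

The number $R$ is the logit margin of the balanced solution. It tends to infinity as the regularization vanishes.

**Normalization.** From now on $W$, $h_i$ and $b$ denote the original variables multiplied by $\sqrt{2\lambda_W/(NqR)}$, $\sqrt{2\lambda_H/(qR)}$ and $\sqrt K/R$, respectively. This preserves all angles and predictions.

Let $V=\mathbf 1^\perp\subset\mathbb R^K$ and $\mathcal V=V\oplus\dots\oplus V$, with $T$ summands. Centering a head preserves the cross-entropy and lowers the penalty. We may therefore restrict $b$ and the columns of $W$ to $\mathcal V$. We identify operators on $\mathcal V$ with block matrices whose $K\times K$ blocks have zero row and column sums. The identity $I$ then has diagonal blocks $I_K-\mathbf 1\mathbf 1^\top/K$.

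Let $G=WW^\top$. The equation $G=I$ says that the heads are mutually orthogonal Simplex ETFs of a common, specified norm.

### 2.2 Label Dependence

Encode class $k$ by $u_k=\sqrt K(e_k-\mathbf 1/K)$, and encode a sample by $u=(u_{y^1},\dots,u_{y^T})\in\mathcal V$. Then $\|u\|^2=D$ and $W^\top u=\sqrt K\sum_tw^t_{y^t}$. Let $\pi^t_k$ be the frequency of $y^t=k$, and let $\pi^{st}_{kl}$ be the frequency of $(y^s,y^t)=(k,l)$.

**Definition 2** (Defect and dependence coefficient). *Let $m=\mathbb Eu$ and $A=\mathbb E(u-m)(u-m)^\top-I$. Set*

$$\varepsilon_{st}=-K\min_{k,l}A^{st}_{kl}\ \ge0,\qquad \iota=\max_{t,k}|K\pi^t_k-1|.$$

*The defect $\Delta$ and the dependence coefficient $\sigma$ are*

$$\Delta=\sqrt{\|A\|_F^2+\|m\|^2},\qquad \sigma=2\iota+(1+\iota)\max_s\sum_{t=1}^T\varepsilon_{st}.$$

The data are *task-balanced* if $\iota=0$. In that case

$$\Delta^2=\sum_{s\ne t}\sum_{k,l}\frac{(K^2\pi^{st}_{kl}-1)^2}{K^2},\qquad \sigma=\max_s\sum_{t\ne s}\Big(1-K^2\min_{k,l}\pi^{st}_{kl}\Big).$$

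Thus $\Delta^2$ is the total pairwise $\chi^2$-dependence. Each summand of $\sigma$ is the smallest fraction of samples that must be discarded to balance one pair of tasks.

## 3 Main Results

### 3.1 Stability of SSMTC-NC

**Theorem 3.1.** *Assume (2) and $\sigma<2$, and define*

$$\vartheta(\delta)=8(1+2\kappa)\max\Big\{\delta,\ \frac{2K\delta^2}{2-\sigma}\Big\}.$$

*Every global minimizer of Problem (1) has the following properties.*

1. *(NC1) If $y_i=y_j$, then $h_i=h_j$.*

2. *(NC2, NC3) $\|G-I\|_F\le\vartheta(\Delta)$. Moreover, for every involution $j$ of $[T]$, including the identity,*
$$\frac1T\sum_s\big\|(G-I)^{s,j(s)}\big\|_F\le\vartheta\big(\Delta/\sqrt T\big).$$

3. *(NC4) $\mathbb E\|h-W^\top(u-m)\|^2\le4(1+2\kappa)\Delta^2$, and $\nu\|b\|^2\le(1+2\kappa)\Delta^2$.*

4. *(NC5) Head $t$ gives $y_i^t$ the strictly largest logit, except on a fraction of the pairs $(i,t)$ that is at most*
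$$\frac{1+4\kappa}{\min\{1-\sigma/2,\ R/8\}}\cdot\frac{\Delta^2}{T}.$$

5. *(Lower bound) If the data are task-balanced, then $\langle G-I,A\rangle\ge\Delta^2/8$. In particular, $\|G-I\|_F\ge\Delta/8$.*

The proof is in Appendix B.1. By property 1, every training feature is its own class center. Property 4 therefore bounds the disagreement with the nearest-center rule on the training set.

**Exact Collapse.** We have $\Delta=0$ exactly when every pair of tasks is uniform on $[K]^2$. Then $\sigma=0$, and the theorem gives $G=I$, $h=W^\top u$ and $b=0$. The $K^T$ points $W^\top u$ have equal norms, so for any input feature the heads select the nearest one. This recovers all five conclusions of Theorem 3.1 of Wang et al. (2026).

Pairwise uniformity needs far fewer than $K^T$ samples. For a prime power $K$, take the points of $\mathbb F_K^r$ as samples and one linear form from each proportionality class as tasks. Then $\Delta=0$ and $N=T(K-1)+1$.

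**Strongly Correlated Tasks.** The theorem covers every task-balanced dataset with two tasks. It also covers every task-balanced dataset with three tasks in which all $\pi^{st}_{kl}$ are positive. It does not require $\Delta$ to be small. When $\Delta^2$ is proportional to $T$, properties 2–4 still bound the average error per task.

**Sampled Labels.** Draw the $y_i$ independently from any law whose pairs are uniform. By Hoeffding's inequality, with probability at least $1-\delta$ all frequencies $\pi^t_k$ and $\pi^{st}_{kl}$ lie within $\sqrt{\log(2T^2K^2/\delta)/(2N)}$ of their means. Both $\sigma$ and $\Delta$ are then $O_K\big(T\sqrt{\log(2T/\delta)/N}\big)$. Hence, for $N\ge C_KT^2\log(2T/\delta)$,

$$\|G-I\|_F\le C_K'\Big(1+\frac1R\Big)\,T\sqrt{\frac{\log(2T/\delta)}N}.$$

**General SSMTC-NC.** Appendix B.2 extends properties 1–3 to unequal class numbers and task weights.

### 3.2 Sharpness of the Threshold

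If $\Delta$ is bounded and $\sigma$ is at most a constant below $2$, Theorem 3.1 bounds $\|G-I\|_F$ independently of $T$. Above $2$, this distance can be comparable to $\|I\|_F=\sqrt D$.

**Theorem 3.2.** *The following statements hold for all parameters satisfying (2).*

1. *For every $K\ge2$ and $\eta>0$ there is $c=c(K,\eta)>0$ with the following property. For infinitely many $T$, there is a task-balanced dataset with $\sigma\le2+\eta$ and $\Delta\le2+\eta$ on which every global minimizer satisfies*
$$\|G-I\|_F\ge c\sqrt T.$$

2. *Let $K=2$, and let $T-1$ be a prime congruent to $1$ modulo $4$. There is a task-balanced dataset with $N=2T$, pairwise label correlations $\pm2/T$, $\sigma=2-2/T$ and $\Delta<2$ on which every global minimizer satisfies*
$$\operatorname{rank}W=T/2,\qquad |\cos(w_1^s,w_1^t)|=(T-1)^{-1/2}\quad(s\ne t).$$

The proof is in Appendix B.3.

**A Collective Instability.** In the second example, any two tasks are almost independent and any two heads are almost orthogonal. Together, however, the $T$ heads form one equiangular tight frame in dimension $T/2$, however large $d$ is. Small pairwise correlations therefore do not ensure that the tasks receive separate subspaces.

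## 4 Insights on Task Correlation

Wang et al. (2026) observed that two weight vectors align when their classes co-occur more often, and proved this for $K=T=2$. Property 5 of Theorem 3.1 proves an aggregate form of this observation for all task-balanced data with $\sigma<2$. Near balance, it holds for each pair of classes separately.

**Theorem 4.1.** *Fix $K,T,q,\nu$, and put*

$$p_*=1-(K-1)q,\qquad \alpha=\frac1{K-1}\Big(\frac{Rp_*}{1+Rp_*}+\frac{(K-2)R}{K+R}\Big).$$

*Consider task-balanced data whose label distribution has total variation distance $\delta$ from the uniform law on $[K]^T$. As $\delta\to0$, every global minimizer satisfies*

1. $G=I+\dfrac{A}{2\alpha}+O(\delta^2)$;

2. $\cos(w^s_k,w^t_l)=\dfrac{K^2\pi^{st}_{kl}-1}{2\alpha(K-1)}+O(\delta^2)$ *for $s\ne t$.*

The proof is in Appendix B.4.

**Optimality of the Leading Constant.** Since $K+R\le2(K-1)(1+R)$, we have $\alpha\le3R/(K+R)=3/(1+\kappa)$. Hence $\|G-I\|_F\ge(1+\kappa)\Delta/6-O(\delta^2)$. The coefficient $8(1+2\kappa)$ in Theorem 3.1 is therefore optimal up to an absolute factor, for all $K$, $T$ and $R$.

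## 5 Conclusion

Multi-task neural collapse is stable under label correlation and imbalance, uniformly in the number of tasks, when the dependence coefficient stays below $2$. This threshold cannot be raised for any number of classes. The threshold is a worst-case statement about global minimizers of the UFM, so particular datasets above it may still be stable. We have not determined whether the quadratic term in $\vartheta$ is necessary for a fixed $\sigma<2$.

# Appendix

Appendix A contains the basic lemmas, Appendix B the proofs of the theorems, and Appendix C a discussion of related work.

## A Basic Definitions and Lemmas

For $x\in V$, define

$$f_k(x)=\frac{\ell(Rx/\sqrt K,k)-\ell(Ru_k/\sqrt K,k)}{qR}.$$

This function is strictly convex on $V$ and vanishes at $u_k$. For a sample with label $y$, put $z=Wh+b$ and $f(z)=\sum_tf_{y^t}(z^t)$. After division by $NqR$ and subtraction of a constant, the objective (1) becomes

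$$J=\mathbb Ef(z)+\tfrac12\operatorname{tr}G+\tfrac12\mathbb E\|h\|^2+\tfrac\nu2\|b\|^2.$$

Since $d\ge D$, the choice $G=I$, $h=W^\top u$, $b=0$ is available. It gives $J=D$ for any labels, so every global minimizer has $J\le D$.

Let

$$\mathcal P=\operatorname{conv}\{u_1,\dots,u_K\}=\{v\in V:\ \sqrt K\,v_l\ge-1\text{ for all }l\}.$$

Points of $\mathcal P$ have norm at most $\sqrt{K-1}$. Conversely, every $v\in V$ lies in $\sqrt{K-1}\,\|v\|\,\mathcal P$, because $|v_l|\le\|v\|\sqrt{(K-1)/K}$.

For operators on $\mathcal V$, we write $\|X\|$ for the operator norm and $\|X\|_{\rm row}=\max_s\sum_t\|X^{st}\|_F$. The second norm is submultiplicative. For symmetric $X$, the Schur test gives $\|X\|\le\|X\|_{\rm row}$.

**Lemma A.1.** *For all $x\in V$ and $v\in\mathcal P$,*

$$f_k(u_k+x)\ge\langle v-u_k,x\rangle-\kappa\|v\|^2.$$

*Proof.* Let $p=\operatorname{softmax}(Re_k)$. Its entries are at least $q$, and $p-e_k=-q\sqrt K\,u_k$. Hence $p'=p+q\sqrt K\,v$ is a probability vector. With $\xi=Rx/\sqrt K$, Jensen's inequality gives

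$$qR\,f_k(u_k+x)=\log\sum_lp_le^{\xi_l}-\xi_k\ \ge\ \langle p'-e_k,\xi\rangle-\mathrm{KL}(p'\|p).$$

The inner product equals $qR\langle v-u_k,x\rangle$. Also $\mathrm{KL}(p'\|p)\le\sum_l(p'_l-p_l)^2/p_l\le qK\|v\|^2$. ∎

**Lemma A.2.** *Assign to each sample a vector $g\in\mathcal V$, with $\mathbb Eg=0$, and put*

$$\mathcal E(g)=\mathbb E\|h-W^\top g\|^2+\langle G,I-\mathbb Egg^\top\rangle+\nu\|b\|^2.$$

*Then*

$$J=\mathbb E\big[f(z)+\langle g,z\rangle\big]+\tfrac12\mathcal E(g). \tag{3}$$

*Suppose also that $J\le D$. Write $g=u-v$, and let $v'$ be any assignment such that every block of $v+v'$ lies in $\mathcal P$. Then*

$$\mathcal E(g)+2\,\mathbb E\langle v',z-u\rangle\le2\,\mathbb E\langle v,u\rangle+2\kappa\,\mathbb E\|v+v'\|^2. \tag{4}$$

*Proof.* For (3), expand the square and use $\mathbb E\langle g,b\rangle=0$. For (4), Lemma A.1 gives

$$f(z)+\langle g,z\rangle\ge D-\langle v,u\rangle+\langle v',z-u\rangle-\kappa\|v+v'\|^2.$$

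Insert this into (3) and use $J\le D$. ∎

For task-balanced data, $\mathbb Eu=0$ and $\operatorname{tr}A=0$. Taking $g=u$ in (3) then gives

$$J-D=\mathbb E\Big[f(z)+\langle u,z-u\rangle+\tfrac12\|h-W^\top u\|^2\Big]+\tfrac\nu2\|b\|^2-\tfrac12\langle G-I,A\rangle. \tag{5}$$

The bracket is nonnegative by Lemma A.1 with $v=0$. Therefore

$$\langle G-I,A\rangle\ge2(D-J). \tag{6}$$

**Lemma A.3.** *Every symmetric operator $\Gamma$ on $\mathcal V$ can be written as $L+L^\top$, with $\|L\|_F\le\|\Gamma\|_F/\sqrt2$ and $\|L\|_{\rm row}\le\|\Gamma\|_F/2$.*

*Proof.* Put $a_{st}=\|\Gamma^{st}\|_F$. Consider $L^{st}=\omega_{st}\Gamma^{st}$, where $\omega_{st}\ge0$ and $\omega_{st}+\omega_{ts}=1$. Every such $L$ satisfies $L+L^\top=\Gamma$ and the first bound. Let $\mu$ range over probability vectors on $[T]$. The minimax theorem and Cauchy–Schwarz give

$$\min_\omega\max_s\sum_t\omega_{st}a_{st}=\max_\mu\frac12\sum_{s,t}\min\{\mu_s,\mu_t\}\,a_{st}\le\max_\mu\frac12\sum_{s,t}\sqrt{\mu_s\mu_t}\,a_{st}\le\frac{\|\Gamma\|_F}2.\qquad∎$$

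## B Theoretical Proofs

### B.1 Proof of Theorem 3.1

We apply (4) to vectors $g$ that satisfy two constraints: their covariance is small, and every block of $u-g$ lies in $\mathcal P$. The hypothesis $\sigma<2$ provides one such choice with slack. We then use this slack to test $G$ in an arbitrary direction.

**Step 1: Variability collapse.** For fixed $W$ and $b$, the feature $h_i$ minimizes a strictly convex function that depends only on $y_i$. This proves property 1.

**Step 2: A dual certificate.** Define

$$v_0=m+\tfrac12A(u-m),\qquad g_0=u-v_0=(I-\tfrac12A)(u-m).$$

Since $\sqrt K(A^{st}u_l)_k=KA^{st}_{kl}\ge-\varepsilon_{st}$, we have $A^{st}\mathcal P\subset\varepsilon_{st}\mathcal P$. Since $\sqrt K\,m^t_k=K\pi^t_k-1$, we have $\pm m^t\in\iota\mathcal P$. By convexity of $\mathcal P$,

$$v_0^s\in\tfrac\sigma2\,\mathcal P\qquad\text{for every sample and every }s. \tag{7}$$

The matrix $A^{st}+\varepsilon_{st}\mathbf 1\mathbf 1^\top/K$ is nonnegative, and its row and column sums equal $\varepsilon_{st}$. It agrees with $A^{st}$ on $V$, so $\|A^{st}\|\le\varepsilon_{st}$. The Schur test now gives $\|A\|\le\sigma<2$. Since $I+A\succeq0$, the spectrum of $A$ lies in $[-1,2]$. Consequently

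$$I-\mathbb Eg_0g_0^\top=I-(I+A)(I-\tfrac12A)^2=\tfrac14A^2(3I-A)\succeq0. \tag{8}$$

The identity $\|u\|^2=D$ gives $\operatorname{tr}A=-\|m\|^2$. Hence

$$2\,\mathbb E\langle v_0,u\rangle=\Delta^2,\qquad \mathbb E\|v_0\|^2=\|m\|^2+\tfrac14\operatorname{tr}\big(A^2(I+A)\big)\le\Delta^2. \tag{9}$$

**Step 3: Features.** Apply (4) with $g=g_0$ and $v'=0$:

$$\mathbb E\|h-W^\top g_0\|^2+\tfrac14\langle G,A^2(3I-A)\rangle+\nu\|b\|^2\le(1+2\kappa)\Delta^2.$$

All three terms are nonnegative. Call the first two $E_1$ and $E_2$. Since $1+a\le3(3-a)$ for $a\le2$,

$$\mathbb E\|W^\top(u-m-g_0)\|^2=\tfrac14\langle G,A^2(I+A)\rangle\le3E_2.$$

Thus $\mathbb E\|h-W^\top(u-m)\|^2\le(\sqrt{E_1}+\sqrt{3E_2})^2\le4(E_1+E_2)$. This proves property 3.

**Step 4: Predictions.** Put $\gamma=\min\{1-\sigma/2,R/8\}$. For each sample and task with $z^t_l\ge z^t_{y^t}$ for some $l\ne y^t$, choose one such $l$ and set $v'^t=\gamma(e_l-e_{y^t})/\sqrt K$. Set all other blocks of $v'$ to zero. By (7), the blocks of $v_0+v'$ lie in $\mathcal P$.

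Each nonzero block has $\langle v'^t,z^t-u^t\rangle\ge\gamma$ and $\|v'^t\|^2=2\gamma^2/K$. Let $e$ be the fraction of such blocks. Use (4), together with $\mathcal E(g_0)\ge0$ and $\|v_0+v'\|^2\le2\|v_0\|^2+2\|v'\|^2$. We obtain

$$Te\,(2\gamma-8\gamma^2/R)\le(1+4\kappa)\Delta^2.$$

The bracket on the left is at least $\gamma$. This proves property 4.

**Step 5: Classifiers.** Put $\tau_0=(2-\sigma)/(4K)\le1/4$. We claim that every symmetric $Q$ with $\min\{\|Q\|_F,\|Q\|_{\rm row}\}\le\tau_0$ satisfies

$$\langle G-I,Q\rangle\le(1+2\kappa)\big(\Delta+2\|Q\|_F\big)^2. \tag{10}$$

Write $\tau=\|Q\|_F$ and $\Gamma=(I-Q)^{-1}-I$. Then $\Gamma=Q+Q\Gamma$. Since $\|Q\|\le1/4$, we have $\|\Gamma\|_F\le4\tau/3$. If $\|Q\|_F\le\tau_0$, take $L$ from Lemma A.3. Otherwise $\|\Gamma\|_{\rm row}\le4\tau_0/3$, and we take $L=\Gamma/2$. In both cases

$$L+L^\top=\Gamma,\qquad\|L\|_F\le\tau,\qquad\|L\|\le\tfrac14,\qquad\|L\|_{\rm row}\le\tfrac23\tau_0.$$

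Let $X=I-(I+L)^{-1}$. Then $X=L-LX$, and the Neumann series gives $\|X\|_F\le4\tau/3$ and $\|X\|_{\rm row}\le\tau_0$. Take

$$g=(I+L)^{-1}g_0,\qquad v=u-g=v_0+Xg_0.$$

The blocks of $g_0$ have norm at most $2\sqrt{K-1}$. The blocks of $Xg_0$ therefore lie in $2(K-1)\tau_0\mathcal P\subset(1-\sigma/2)\mathcal P$. By (7), the blocks of $v$ lie in $\mathcal P$. Also $\mathbb Eg=0$, so (4) applies with $v'=0$.

For the left side of (4), inequality (8) gives

$$\mathbb Egg^\top\preceq\big[(I+L)^\top(I+L)\big]^{-1}\preceq(I+\Gamma)^{-1}=I-Q.$$

Hence $\mathcal E(g)\ge\langle G,Q\rangle=\operatorname{tr}Q+\langle G-I,Q\rangle$.

For the right side, first note that

$$\operatorname{tr}X=\tfrac12\operatorname{tr}Q+\tfrac12\operatorname{tr}(Q\Gamma)-\operatorname{tr}(LX)\le\tfrac12\operatorname{tr}Q+2\tau^2.$$

Next, $\mathbb Eg_0u^\top=I+\frac12A(I-A)$, and $\|\frac12A(I-A)\|_F\le\Delta$ by the spectral bound on $A$. With (8) and (9), this gives

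$$2\,\mathbb E\langle v,u\rangle\le\Delta^2+\operatorname{tr}Q+4\tau^2+\tfrac83\tau\Delta,\qquad \mathbb E\|v\|^2\le\big(\Delta+\tfrac43\tau\big)^2.$$

The term $\operatorname{tr}Q$ cancels in (4), and (10) follows.

Put $S=G-I$. If $S\ne0$, the choice $Q=\tau S/\|S\|_F$ gives

$$\|S\|_F\le(1+2\kappa)\frac{(\Delta+2\tau)^2}{\tau}\qquad(0<\tau\le\tau_0).$$

Take $\tau=\min\{\Delta/2,\tau_0\}$, or let $\tau\to0$ if $\Delta=0$. This yields $\|S\|_F\le\vartheta(\Delta)$.

For an involution $j$, set $Q^{s,j(s)}=\theta S^{s,j(s)}/\|S^{s,j(s)}\|_F$ whenever the denominator is nonzero, and set all other blocks to zero. Then $Q$ is symmetric, $\|Q\|_{\rm row}\le\theta$ and $\|Q\|_F\le\theta\sqrt T$. For $0<\theta\le\tau_0$, inequality (10) gives

$$\frac1T\sum_s\|S^{s,j(s)}\|_F\le(1+2\kappa)\frac{(\Delta/\sqrt T+2\theta)^2}{\theta}.$$

Choosing $\theta$ in the same way completes the proof of property 2.

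**Step 6: Lower bound.** Let the data be task-balanced, and put $\Sigma=I+A=\mathbb Euu^\top$. Every sample vector $u$ lies in the range of $\Sigma$. Embed $\mathcal V$ in $\mathbb R^d$ and take $W=\Sigma^{1/4}$, $h=\Sigma^{-1/4}u$, $b=0$, with the inverse taken on that range. This point has $z=u$ and $J=\operatorname{tr}\Sigma^{1/2}$. By (6) and $\operatorname{tr}\Sigma=D$, every minimizer satisfies

$$\langle G-I,A\rangle\ge2\big(D-\operatorname{tr}\Sigma^{1/2}\big)=\|\Sigma^{1/2}-I\|_F^2\ge\frac{\Delta^2}{(1+\sqrt3)^2}\ge\frac{\Delta^2}8.$$

Cauchy–Schwarz gives the second statement of property 5. ∎

### B.2 General SSMTC-NC

Let task $t$ have $K_t\ge2$ classes, and multiply its loss and its head penalties by a weight $c^t>0$. Assume $d\ge\sum_t(K_t-1)$ and $\lambda_H\lambda_W<\min_tNc^t/(4K_t)$. Define

$$q_t=2\sqrt{\frac{\lambda_H\lambda_W}{c^tNK_t}},\qquad R_t=\log\Big(\frac1{q_t}-K_t+1\Big),\qquad \mu=\max_tc^tq_tR_t,\qquad \gamma_t=\frac{c^tq_tR_t}\mu.$$

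Multiply $W^t$, $h$ and $b^t$ by $\sqrt{2c^t\lambda_W/(N\mu)}$, $\sqrt{2\lambda_H/\mu}$ and $\gamma_t\sqrt{K_t}/R_t$, respectively. Define $u$, $m$, $A$ and $\iota$ using $K_t$ in task $t$, and set $\varepsilon_{st}=-\sqrt{K_sK_t}\min_{k,l}A^{st}_{kl}$. Finally, let $K=\max_tK_t$, $\kappa=\max_tK_t/R_t$ and $G_0=\operatorname{diag}(\gamma_tI)\preceq I$.

*If $\sigma<2$, properties 1–3 of Theorem 3.1 hold with $G-G_0$ in place of $G-I$, and with twice the rescaled bias penalty in place of $\nu\|b\|^2$.*

*Proof.* After division by $N\mu$, the loss of task $t$ is $\gamma_tf_{y^t}(z^t/\gamma_t)$ up to a constant, where $f_{y^t}$ uses $K_t,q_t,R_t$. The point $G=G_0$, $h=W^\top u$, $b=0$ has $J=\operatorname{tr}G_0$. Lemma A.1 therefore gives (4), for $v'=0$, with $\langle v,G_0u\rangle$ in place of $\langle v,u\rangle$.

The nonnegative matrix $A^{st}+\varepsilon_{st}\mathbf 1\mathbf 1^\top/\sqrt{K_sK_t}$ has constant row and column sums whose product is $\varepsilon_{st}^2$. So $\|A^{st}\|\le\varepsilon_{st}$, and (7) and (8) hold as before. Since $\operatorname{tr}A^{tt}=-\|m^t\|^2$, the first part of (9) becomes

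$$2\,\mathbb E\langle v_0,G_0u\rangle=\langle m,G_0m\rangle+\operatorname{tr}(G_0A^2)\le\Delta^2.$$

In Step 5, $\|G_0\|\le1$ gives $\operatorname{tr}(G_0X)\le\frac12\operatorname{tr}(G_0Q)+2\tau^2$. The other estimates are unchanged, so (10) holds for $\langle G-G_0,Q\rangle$. ∎

### B.3 Proof of Theorem 3.2

**The base dataset.** Let $n\equiv1\pmod{2K}$ be prime, and put $T=n+1$. Dirichlet's theorem gives infinitely many such $n$. Let $C$ be the subgroup of index $K$ in $\mathbb F_n^\times$. It has even order, so it contains $-1$.

The tasks are the $T$ lines through the origin of $\mathbb F_n^2$. The classes of a task are the $K$ orbits of $C$ on the nonzero vectors of its line. Join two classes $a,a'$ when $\det(a,a')\in C$. This relation is symmetric, and it has three properties:

- A class has one neighbor on every other line and none on its own.
- Distinct classes on the same line have no common neighbor.
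- Classes on different lines have $|C|$ common neighbors, because $x\mapsto(\det(a,x),\det(a',x))$ is a bijection of $\mathbb F_n^2$.

The adjacency matrix therefore preserves $\mathcal V$. Its square is $n$ times the identity plus a matrix that is constant on blocks. So its restriction $M$ to $\mathcal V$ has zero diagonal blocks and satisfies $M^2=nI$. Its eigenvalues $\pm\sqrt n$ each have multiplicity $D/2$.

Each off-diagonal block of $M$ is a permutation matrix minus $\mathbf 1\mathbf 1^\top/K$. Hence any task-balanced dataset with $A=-\rho M$, where $\rho>0$, has

$$\sigma=\rho(K-1)n,\qquad\Delta^2=\frac{\sigma^2T}{(K-1)n}. \tag{11}$$

Create one sample for each ordered pair $(a,a')$ of distinct classes on the same line. Its label on that line is $a'$. Its label on every other line is the neighbor of $a$.

Let $\phi_a\in\mathcal V$ be the encoding of class $a$, supported on the block of its line. The sample $(a,a')$ has $u=M\phi_a+\phi_{a'}$. We have $\mathbb E\phi_a=0$, $\mathbb E\phi_a\phi_a^\top=I/T$ and $\mathbb E[\phi_{a'}\mid a]=-\phi_a/(K-1)$. The dataset is therefore task-balanced, and

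$$A=-\frac{2M}{(K-1)T},\qquad\sigma=2-\frac2T. \tag{12}$$

**Proof of part 1.** We add a small fraction of samples that raises $\sigma$ above $2$.

Let $\xi$ be a centered Gaussian vector in $\mathcal V$ with covariance $I-M/\sqrt n$, and put $y^t=\operatorname{argmax}_k\xi^t_k$. Each $y^t$ is uniform. For $s\ne t$, identify the classes of the two tasks through adjacency. Then $\xi^s$ and $\xi^t$ are standard Gaussian vectors in $V$ with correlation $r=-n^{-1/2}$.

Their joint law is invariant under simultaneous permutations of the classes, so $\mathbb Eu^s(u^t)^\top$ is a scalar on $V$. By the Hermite expansion (O'Donnell, 2014, Chapter 11), this scalar equals $\sum_{j\ge1}c_jr^j$. Here $c_j\ge0$ is the fraction of the variance of $u^s$ in degree $j$, so $\sum_jc_j=1$. We have $c_1>0$ because $\mathbb E\langle u^s,\xi^s\rangle=\sqrt K\,\mathbb E\max_k\xi^s_k>0$. This label law thus has

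$$A=-\big(c_1+o(1)\big)n^{-1/2}M.$$

The laws with uniform marginals and $A\in\mathbb RM$ form a rational polytope, in which rational points are dense. Hence some finite task-balanced dataset, which we call the auxiliary dataset, satisfies the same formula.

Put $\gamma=\eta/(2c_1(K-1))$. Combine copies of the two datasets so that the auxiliary samples have total weight $\omega=(\gamma+o(1))/\sqrt n$. By (11) and (12), the union has $\sigma\to2+\eta/2$. For large $n$, both $\sigma$ and $\Delta$ are at most $2+\eta$.

Fix $0<\theta\le1/2$, and consider the test point

$$G=I-\theta M/\sqrt n,\qquad W=G^{1/2},\qquad b=0,\qquad h=G^{-1/2}z,$$

with logits $z$ chosen below. Since $G\succeq I/2$, we have $\frac12\|h-W^\top u\|^2\le\|z-Gu\|^2$.

- For a base sample, take $z=u-\theta\sqrt n\,\phi_a$. Up to a common shift within one head, this lowers one incorrect logit, so $f(z)\le0$. Also $\langle u,z-u\rangle=\theta\sqrt n$ and $z-Gu=\theta M\phi_{a'}/\sqrt n$. The bracket in (5) is at most $\theta\sqrt n+\theta^2(K-1)$.
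- For an auxiliary sample, take $z=u$. The bracket in (5) is at most $\theta^2D$.

By (11), $\frac12\langle G-I,A\rangle=\theta\sigma T/(2\sqrt n)$. Equation (5) therefore gives

$$\frac{J-D}{\sqrt n}\le-\frac{\theta\eta}4+\gamma(K-1)\theta^2+o(1).$$

Choose $\theta$ small, depending only on $K$ and $\eta$. Then $\min J\le D-c'\sqrt T$ for all large $n$, where $c'=c'(K,\eta)>0$. None of these estimates involves the regularization coefficients. By (6), every minimizer has $\|G-I\|_F\ge2c'\sqrt T/(2+\eta)$.

**Proof of part 2.** Use the base dataset with $K=2$. Equations (11) and (12) give the stated label statistics. Here $\phi_{a'}=-\phi_a$, and

$$\nabla f_k(xu_k)=-\psi(x)u_k,\qquad\psi(x)=\frac1{q(1+e^{Rx})}.$$

The function $\sqrt n\,\psi(x)+\psi(x\sqrt n)$ is continuous, exceeds $\sqrt T$ at $x=0$, and tends to $0$ as $x\to\infty$. Choose $x>0$ at which it equals $\sqrt T$, and set

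$$z_*=x(M-\sqrt n\,I)\phi_a,\qquad g=\big(\psi(x)M-\psi(x\sqrt n)I\big)\phi_a.$$

The blocks of $z_*$ are $x\sqrt n\,u^t$ on the line of $a$, and $xu^t$ elsewhere. Hence $g=-\nabla f(z_*)$, and $z_*$ is the unique minimizer of $f(z)+\langle g,z\rangle$. Also $\mathbb Eg=0$.

Let $P=\frac12(I-M/\sqrt n)$, an orthogonal projection of rank $T/2$. The operator

$$\mathbb Egg^\top=\frac1T\big(\psi(x)M-\psi(x\sqrt n)I\big)^2$$

has eigenvalue $1$ on the range of $P$, and an eigenvalue less than $1$ on its kernel. Moreover, $Pg=-\sqrt T\,P\phi_a$. Thus $z_*=G_*g$ for $G_*=2x\sqrt{n/T}\,P$.

The point $G=G_*$, $h=W^\top g$, $b=0$ now minimizes all terms of (3) simultaneously. Every global minimizer must do the same. So it has $z=z_*$, $h=W^\top g$, $b=0$ and $G=GP$. In particular, $Gg=G_*g$. Multiplying by $g^\top$ and averaging gives $G=G_*$. The rank and the cosines follow from the form of $P$. ∎

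### B.4 Proof of Theorem 4.1

Both $\sigma$ and $\Delta$ are $O(\delta)$. By Theorem 3.1, $S=G-I$ and $b$ are $O(\delta)$. In particular $G\succ0$ for small $\delta$.

Minimize (5) over the features. For $z=u+x$, the smallest value of $\|h-W^\top u\|^2$ is $\|G^{-1/2}(x-Su-b)\|^2$. Since $d\ge D$, every nearby Gram matrix is attainable. Thus $(S,b)$ is a critical point of

$$\mathbb E\min_x\Big[f(u+x)+\langle u,x\rangle+\tfrac12\|(I+S)^{-1/2}(x-Su-b)\|^2\Big]+\tfrac\nu2\|b\|^2-\tfrac12\langle S,A\rangle.$$

The inner problem is smooth and strongly convex, so its value is smooth in $(S,b)$. Since $\nabla f(u)=-u$, the second-order Taylor polynomial of this value at $(0,0)$ is

$$\tfrac12\langle Su+b,\ \Lambda_y(Su+b)\rangle.$$

Here $\Lambda_y$ is block diagonal, with blocks $\mathcal H_{y^t}(I+\mathcal H_{y^t})^{-1}$, and

$$\mathcal H_k=\nabla^2f_k(u_k)=\frac R{qK}\big(\operatorname{diag}p-pp^\top\big),\qquad p=\operatorname{softmax}(Re_k).$$

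On $V$, the operator $\mathcal H_k$ has eigenvalue $Rp_*$ along $u_k$ and eigenvalue $R/K$ on the orthogonal complement. By permutation symmetry, the average of $\mathcal H_k(I+\mathcal H_k)^{-1}$ over $k$ is a scalar. Taking traces shows that this scalar is $\alpha$.

Under uniform labels, define the positive definite form

$$\mathcal B\big((S,b),(S',b')\big)=\mathbb E_{\rm unif}\langle Su+b,\ \Lambda_y(S'u+b')\rangle+\nu\langle b,b'\rangle.$$

Replacing $\mathbb E$ by $\mathbb E_{\rm unif}$ changes the Hessian by $O(\delta)$. The critical point equation is therefore

$$\mathcal B\big((S,b),(S',b')\big)=\tfrac12\langle A,S'\rangle+O(\delta^2)\,\|(S',b')\|$$

for all symmetric $S'$ and all $b'$.

The diagonal blocks of $A$ vanish. Under the uniform law, the blocks of $u$ are independent and centered. Hence $\mathcal B((A,0),(S',b'))=\alpha\langle A,S'\rangle$, and so $(S,b)=(A/(2\alpha),0)+O(\delta^2)$. This is part 1.

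Part 2 follows from $A^{st}_{kl}=(K^2\pi^{st}_{kl}-1)/K$ and $\|w^t_k\|^2=(K-1)/K+O(\delta^2)$. ∎

## C Discussion about the Related Work

### C.1 Related Work about Neural Collapse

- **Multi-task collapse.** The model, the five properties and the balanced solution are due to Wang et al. (2026), as is the balanced solution with unequal class numbers and weights. They argue through the equality cases of a chain of inequalities. Theorem 3.1 controls the minimizers when those equalities cannot be attained. For $K=T=2$, Theorem 4.1 agrees with the derivative of their closed-form cosine.
- **Multi-label collapse.** Li et al. (2024) study the pick-all-labels loss under symmetric label counts. Ma et al. (2026) give lower bounds for that loss in terms of the label covariance, together with structural statements about its minimizers. Their model has a single softmax, whereas our threshold concerns the accumulation of dependence across separate heads.
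- **Dual certificates.** Thrampoulidis et al. (2022) and Zhao et al. (2024) certify max-margin solutions using the polar factor of the centered label matrix, provided that it has the correct signs. This is the closest precursor of our method. We use an approximate polar factor at finite regularization, and we perturb it to obtain error bounds.

### C.2 Sources of the Techniques

The map $u\mapsto(I-A/2)u$ is one step of the Newton–Schulz orthogonalization (Björck & Bowie, 1971). The splitting $\Gamma=L+L^\top$, and the use of $(I+L)^\top(I+L)$, follow the symmetric Gauss–Seidel method. The minimax identity in Lemma A.3 is a fractional form of the orientation theorem of Hakimi (1965). The row-sum form of $\sigma$ is modeled on Dobrushin's weak-dependence condition.

The graph in Appendix B.3 is Mathon's distance-regular cover of the complete graph (see Brouwer et al., 1989, Section 12.5). For $K=2$, the operator $M$ is a Paley conference matrix, and the associated equiangular tight frame is classical. The contribution of Theorem 3.2 is to show that these objects determine the stability threshold of Problem (1).
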